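# OMP-based DOA estimation over the full azimuth with a nearly minimal number of antennas

Claude

*Autonomous unpublished manuscript*

*Keywords:* Direction of arrival; Orthogonal Matching Pursuit (OMP); Mutual coherence; Cumulative coherence; Array configuration

## Abstract

How many antennas does Orthogonal Matching Pursuit (OMP) need to tell apart all directions of arrival that are at least $\Delta$ apart, anywhere on the horizon? We answer this question up to a factor $\Delta^{-o(1)}$ for planar arrays of identical isotropic elements, when every noiseless selection must be correct by a fixed margin for all source amplitudes and phases. Linear arrays cannot meet this requirement. Uniform circular arrays and independently drawn random arrays need nearly $\Delta^{-2}$ elements or more. We construct arrays that meet it with $\Delta^{-1-o(1)}$ elements, and prove that order $\Delta^{-1}\log(1/\Delta)$ elements are necessary.

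If the mutual coherence must also be at most $\mu$, where $3\Delta\le\mu\le1/3$, the minimum number of elements is $(\mu\Delta)^{-1}$, again up to $\Delta^{-o(1)}$. In this range, the number of directions that the best array can handle therefore grows in proportion to the coherence allowed. We also bound the probability of detection in noise, including for separated off-grid sources of bounded dynamic range.

## 1. Introduction

Greedy sparse recovery is an inexpensive way to estimate directions of arrival (DOA) from one snapshot. Emadi, Miandji and Unger [1] studied OMP for this purpose and compared uniform linear, uniform circular and uniformly distributed random arrays. The geometry enters their analysis through the mutual coherence, as it does in the standard guarantees [2–4]. Low coherence has also been used as the design goal for interferometric arrays processed by OMP [5].

For separated sources, Fannjiang and Liao [6] proved a guarantee for a band-excluded OMP on arbitrarily fine grids. Like the deterministic mutual coherence conditions in [2–4], it covers $\tau$ sources when the coherence is $O(1/\tau)$. We will see that, for a horizon filled with sources, this requires order $\tau^2$ antennas in any planar configuration. Rauhut [7] showed that OMP needs superlinearly many random Fourier samples to recover all sparse signals.

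Nearly linear guarantees are known for greedy methods that taper one-dimensional Fourier data [8,9]. Such data correspond to a linear array observing a sector, and a linear array cannot cover the horizon. Convex methods apply to general geometries [10], at a higher computational cost.

In this paper we leave OMP unchanged and optimize over all planar geometries. For worst-case detection with a fixed selection margin, we show that each configuration in [1] is limited to roughly $\sqrt L$ directions with $L$ antennas, while a new configuration handles $L^{1-o(1)}$. We also determine the trade-off with mutual coherence, up to a subpolynomial factor. An array can pass the square-root limit only if some of its sidelobes are much higher than $L^{-1/2}$.

The closest construction is Kämmerer's union of rank-1 lattices for sampling trigonometric polynomials [11]; see also [12]. There it suffices that each frequency is free of aliasing on some of the lattices, because the decoder may ignore the others. OMP gives all antennas equal weight, so we must bound the total aliasing seen from every direction. Our proof borrows two ideas from hashing: independent subsets of colliding keys [13], and factors of decreasing size [14]. Combining differently oriented subarrays to lower grating lobes is also a known technique [15].

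Section 2 states the problem. Section 3 relates it to coherence and examines the array configurations. The main results are given in Section 4 and compared in Section 5, and Section 6 concludes.

**Notations** – Array data and matrices are boldface, while points of the plane are not. We write $e(t)=\exp(2\pi jt)$ with $j^2=-1$, $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, and $\|t\|$ for the distance from $t$ to the nearest integer. Distances between angles are measured on the circle. A set of angles is *$\Delta$-separated* if all its pairwise distances are at least $\Delta$, where always $0<\Delta\le1/4$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Problem definition

Place $L\ge2$ antennas at points $x_1,\dots,x_L\in\mathbb R^2$, with lengths measured in wavelengths. Put $u(\phi)=(\cos\phi,\sin\phi)$. The steering vector and the received signal are

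$$
\mathbf a(\phi)=\big[e(x_l\cdot u(\phi))\big]_{l=1}^L,\qquad
\mathbf y=\sum_{i=1}^{\tau}s_i\,\mathbf a(\theta_i)+\mathbf w, \tag{1}
$$

where $\mathbf w\sim\mathcal{CN}(0,\sigma^2\mathbf I)$. Let $s_{\min}>0$ and $s_{\max}$ be the extreme values of $|s_i|$. As in [1], set $\mathrm{DR}=(s_{\max}/s_{\min})^2$ and $\mathrm{SNR}=(s_{\min}/\sigma)^2$.

OMP uses a set $\Phi$ of $N$ swept angles. Each iteration selects an angle of $\Phi$ maximizing $|\mathbf a(\phi)^H\mathbf r|$, where the residual $\mathbf r$ is the component of $\mathbf y$ orthogonal to the steering vectors already selected. We run $\tau$ iterations.

We measure an array by the worst value of Tropp's greedy selection ratio [2]:

$$
\rho_\Delta=\sup\frac{\max_{\phi\in\Phi\setminus\Lambda}|\mathbf a(\phi)^H\mathbf r|}{\max_{\phi\in\Lambda}|\mathbf a(\phi)^H\mathbf r|}. \tag{2}
$$

The supremum is over all $\Delta$-separated sweeps $\Phi$, all supports $\Lambda\subsetneq\Phi$, and all nonzero $\mathbf r$ spanned by the steering vectors of $\Lambda$. If $\rho_\Delta<1$, noiseless OMP selects only true sources on every such sweep. If $\rho_\Delta>1$, its first selection is wrong for some sweep and signal.

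We say that the array **resolves $\Delta$** if $\rho_\Delta\le1/2$, so that each selection is correct by a margin of 6 dB. Another fixed threshold in $(0,1)$ would change only the constants below. There is no sparsity assumption, and nearly $2\pi/\Delta$ sources may be present. Our goal is to find the smallest number $L^*(\Delta)$ of antennas that resolve $\Delta$.

## 3. Mutual and cumulative coherence

Define

$$
K(\xi)=\frac1L\sum_{l=1}^Le(x_l\cdot\xi),\qquad
\mu(\phi,\phi')=\frac{|\mathbf a(\phi)^H\mathbf a(\phi')|}{L}=|K(u(\phi)-u(\phi'))|.
$$

The mutual coherence and the cumulative coherence at separation $\Delta$ are

$$
\mu_\Delta=\max_{|\phi-\phi'|\ge\Delta}\mu(\phi,\phi'),\qquad
\nu_\Delta=\sup\sum_{i\ge1}\mu(\phi_0,\phi_i), \tag{3}
$$

where the supremum is over $\Delta$-separated sets $\{\phi_0,\phi_1,\dots\}$. Let $\mathcal B$ be the disc $|\xi|\le2$, let $\mathcal B_\Delta$ be the annulus $2\sin(\Delta/2)\le|\xi|\le2$, and put $I=\int_{\mathcal B}|K|$.

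**Lemma 1.** *Every planar array has the following properties.*

*(i) $\rho_\Delta\ge\nu_\Delta/(1+\nu_\Delta)$. If $\nu_\Delta<1$, then $\rho_\Delta\le\nu_\Delta/(1-\nu_\Delta)$.*

*(ii) $\int_{\mathcal B_\Delta}|K|\le\pi\Delta\nu_\Delta$, and hence $I\le\pi\Delta(\nu_\Delta+\Delta)$.*

*(iii) $\int_{\mathcal B}|K|^2\ge\pi/L$.*

The upper bound in (i) is essentially Tropp's [2], and (iii) is a standard Parseval-type estimate.

**Proof.** (i) Given a separated set $\{\phi_0,\phi_1,\dots\}$, put unit sources at $\phi_1,\phi_2,\dots$ with phases that add constructively at $\phi_0$. The numerator of (2) is $L\sum_{i\ge1}\mu(\phi_0,\phi_i)$, and the denominator is at most $L(1+\nu_\Delta)$. For the upper bound, scale $\mathbf r$ so that its largest coefficient has modulus one. The numerator is then at most $L\nu_\Delta$, and the denominator is at least $L(1-\nu_\Delta)$.

(ii) For $\Delta\le t\le2\pi-\Delta$, the map $(\phi,t)\mapsto u(\phi+t)-u(\phi)$ covers $\mathcal B_\Delta$ twice, with Jacobian $|\sin t|\le1$. Grouping the values of $t$ modulo $\Delta$ gives

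$$\int_\Delta^{2\pi-\Delta}\mu(\phi,\phi+t)\,dt\le\Delta\nu_\Delta .$$

Now integrate over $\phi$. The rest of $\mathcal B$ has area at most $\pi\Delta^2$.

(iii) Let $\omega=\pi^{-1}1_{\mathcal D}*1_{\mathcal D}$, where $\mathcal D$ is the unit disc. Then $0\le\omega\le1_{\mathcal B}$, $\hat\omega\ge0$ and $\hat\omega(0)=\pi$. Therefore $\int_{\mathcal B}|K|^2\ge L^{-2}\sum_{l,l'}\hat\omega(x_l-x_{l'})\ge\pi/L$. □

In particular,

$$
\nu_\Delta\le\tfrac13\ \Longrightarrow\ \text{the array resolves }\Delta\ \Longrightarrow\ \nu_\Delta\le1\ \text{ and }\ I\le2\pi\Delta. \tag{4}
$$

### 3.1. Uniform Linear Array (ULA)

For antennas on the first coordinate axis, $\mathbf a(\phi)=\mathbf a(-\phi)$. Such an array resolves no $\Delta$.

### 3.2. Uniform Circular Array (UCA)

We show that a UCA of any radius $R$ resolves $\Delta$ only if

$$
1/\Delta\le C\sqrt{L\log L}. \tag{5}
$$

Center the array at the origin. The mean of $K$ on the circle $|\xi|=r$ is exactly $J_0(2\pi Rr)$. By the Bessel asymptotics,

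$$I\ge2\pi\int_0^2|J_0(2\pi Rr)|\,r\,dr\ge c(1+R)^{-1/2}.$$

Together with (4), this proves (5) when $R\le L$.

Now let $R>L$. The nonzero differences $x_l-x_{l'}$ form at most two regular $L$-gons on each circle of radius $r_i=2R\sin(\pi i/L)\ge4i$, for $1\le i\le L/2$. Moreover,

$$|r_i-r_{i'}|\ge4|i-i'|(L-i-i')/L.$$

A unit disc centered on the $i$th circle thus meets at most $CL/(L/2-i+1)$ of these circles. It subtends an angle of at most $\pi/r_i$ at the origin, so it contains at most $L/i$ vertices of each polygon. Hence the number of quadruples with $|x_{l_1}-x_{l_2}-x_{l_3}+x_{l_4}|\le1$ is at most

$$L^2+C\sum_{i\le L/2}\frac{L^3}{i(L/2-i+1)}\le CL^2\log L.$$

Majorize $1_{\mathcal B}$ by an integrable function whose Fourier transform is supported in the unit disc. This gives $\int_{\mathcal B}|K|^4\le CL^{-2}\log L$. Hölder's inequality and Lemma 1(iii) yield

$$I\ge\Big(\int_{\mathcal B}|K|^2\Big)^{3/2}\Big(\int_{\mathcal B}|K|^4\Big)^{-1/2}\ge c(L\log L)^{-1/2},$$

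and (5) follows from (4).

### 3.3. Uniformly Distributed Array (UDA)

Let the positions be independent with any common distribution, such as the uniform distribution on a rectangle. Then

$$
\Pr\{\text{the array resolves }\Delta\}\le C\big(\Delta\sqrt L+L^{-1/2}\big). \tag{6}
$$

To see this, fix $\xi$. If $|\mathrm EK(\xi)|\ge1/2$, Chebyshev's inequality gives $\Pr\{|K(\xi)|\le\Delta\}\le16/L$. Otherwise the real or the imaginary part of $e(x_1\cdot\xi)$ has variance at least $3/8$, and the Berry–Esseen theorem bounds this probability by $C(\Delta\sqrt L+L^{-1/2})$. By (4), an array that resolves $\Delta$ has $|K|\le\Delta$ on at least half of $\mathcal B$. Markov's inequality, applied to the area of this set, proves (6).

### 3.4. Multiple Progression Array (MPA)

Given generators $b_1,\dots,b_d\in\mathbb R^2$ and integers $M_1,\dots,M_d$, consider the generalized arithmetic progression

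$$
\Big\{\sum_{i=1}^dm_ib_i:\ m_i=0,\dots,M_i-1\Big\}. \tag{7}
$$

Its pattern is $\prod_iD_{M_i}(b_i\cdot\xi)$, where $D_M(t)=M^{-1}\sum_{m=0}^{M-1}e(mt)$. An MPA is a union of $Q$ disjoint translates of such subarrays, with common side lengths $M_i$ and different generators $b_i^{(q)}$. Whatever the translations,

$$
|K(\xi)|\le\frac1Q\sum_{q=1}^Q\prod_{i=1}^d\big|D_{M_i}(b_i^{(q)}\cdot\xi)\big|. \tag{8}
$$

When $L\ll\Delta^{-2}$, Lemma 1(iii) forces a certain amount of energy into the sidelobes. Circular and random arrays spread it over many small lobes, whose amplitudes have a large sum. The purpose of the MPA is to collect it into a few tall lobes, whose amplitudes have a small sum.

## 4. OMP performance guarantee

Put

$$\Psi=\exp\Big(C_0\sqrt{\log(1/\Delta)}\,\log\log(1/\Delta)\Big)=\Delta^{-o(1)},$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $\Delta$ be smaller than an absolute constant, and let $0<\mu\le\nu\le1$ satisfy $\mu\nu\ge\Delta$. There is an MPA with*

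$$
\mu_\Delta\le\mu,\qquad\nu_\Delta\le\nu,\qquad L\le\frac{\Psi}{\mu\nu\Delta}. \tag{9}
$$

*Its elements are at least half a wavelength apart, and its diameter is at most $\Psi/(\Delta\sqrt\mu)$.*

The proof is given in Appendix A. The next theorem shows that the number of elements in (9) is optimal up to the factor $2\Psi$ throughout this range, even if the aperture is unrestricted.

**Theorem 2.** *Every planar array satisfies*

$$
\frac1L\le\Delta^2+\mu_\Delta\nu_\Delta\Delta \tag{10}
$$

*and*

$$
c\,\frac{\log L}{L}\le\Delta(\nu_\Delta+\Delta). \tag{11}
$$

*If $\rho_\Delta\le1$ and the steering matrix $\mathbf A$ of every $\Delta$-separated sweep satisfies $\|\mathbf A\|_2^2\le\gamma L$, then (10) also holds with $\gamma$ in place of $\nu_\Delta$.*

The proof is given in Appendix B. The last statement replaces the selection margin by a bound on the spectral norm.

Let $L^*(\Delta,\mu)$ be the smallest size of an array that resolves $\Delta$ and has $\mu_\Delta\le\mu$.

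**Corollary 1.** *For sufficiently small $\Delta$,*

$$
c\,\frac{\log(1/\Delta)}{\Delta}\le L^*(\Delta)\le\frac{9\Psi}{\Delta}. \tag{12}
$$

*If also $3\Delta\le\mu\le1/3$, then*

$$
\frac{3}{4\mu\Delta}\le L^*(\Delta,\mu)\le\frac{3\Psi}{\mu\Delta}. \tag{13}
$$

**Proof.** For the upper bounds, use (4) and Theorem 1 with $\nu=1/3$, taking $\mu=1/3$ for (12). An array that resolves $\Delta$ has $\nu_\Delta\le1$. Thus (10) gives the lower bound in (13), and also $L\ge1/(2\Delta)$. Inserting the latter into the logarithm in (11) gives the lower bound in (12). □

Since $\nu_\Delta\le2\pi\mu_\Delta/\Delta$, inequality (10) also implies $1/L\le\Delta^2+2\pi\mu_\Delta^2$. Hence a condition of the form $\mu_\Delta\tau\le C$ can cover order $1/\Delta$ sources only when $L\ge c\Delta^{-2}$. No choice of geometry in such a guarantee yields (12).

We now include noise and off-grid sources. The arguments follow the pattern of [3,6], with $\nu_\Delta$ in place of $\tau\mu_\Delta$.

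**Theorem 3.** *(a) Suppose that the sweep is $\Delta$-separated and contains the source angles, and that $\nu_\Delta<1/2$. For all amplitudes and phases, OMP finds the exact support with probability*

$$
\Pr\{det.\}\ge1-N\exp\big(-(1-2\nu_\Delta)^2L\,\mathrm{SNR}/4\big). \tag{14}
$$

*(b) Suppose that the source angles are $4\Delta$-separated and that $\nu_\Delta\le\varepsilon:=1/(100\,\mathrm{DR})$. Let $\Phi$ be any sweep containing, for each $i$, an angle $\phi$ with $\mu(\phi,\theta_i)\ge1-\varepsilon$. Then OMP places exactly one estimate within $\Delta$ of each source with probability*

$$
\Pr\{det.\}\ge1-N\exp\big(-10^{-4}L\,\mathrm{SNR}/\mathrm{DR}\big). \tag{15}
$$

The proof is given in Appendix C.

For an array of diameter $D$ we have $|K(\xi)|\ge1-2\pi^2D^2|\xi|^2$, so every uniform sweep with $N\ge14D/\sqrt\varepsilon$ is admissible in (b). When $\Delta$ is small and $\Delta\le\varepsilon^2$, we may apply Theorem 1 with $\mu=\nu=\varepsilon$. It provides one array of at most $10^4\,\Psi\,\mathrm{DR}^2/\Delta$ elements for which (b) holds for every $4\Delta$-separated scene of that dynamic range. Such a scene may contain $\lfloor\pi/(2\Delta)\rfloor$ off-grid sources.

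## 5. Comparison of array configurations

The table collects the consequences of Sections 3 and 4 for a budget of $L$ antennas.

| Configuration | Largest $1/\Delta$ for which $\Delta$ is resolved |
|---|---|
| ULA | none |
| UCA, any radius | $O(\sqrt{L\log L})$ |
| UDA, any aperture | $O(\sqrt L)$ in probability |
| Best array with $\mu_\Delta\le L^{-\alpha}$, for fixed $0<\alpha<1/2$ | $L^{1-\alpha+o(1)}$ |
| Best array without restriction | between $L^{1-o(1)}$ and $O(L/\log L)$ |

MPAs attain the exponents in the last two rows. As the permitted coherence is lowered toward $L^{-1/2}$, the best achievable performance falls to the square-root limit.

These comparisons concern unmodified OMP, worst-case phases and a fixed margin. They do not limit other estimators or performance under random phases. They are also asymptotic: we report no simulations and claim no advantage at the small array sizes simulated in [1].

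## 6. Conclusion

OMP can resolve a separation $\Delta$ over the full azimuth with $\Delta^{-1-o(1)}$ isotropic antennas, and the exponent is optimal. Under the same criterion, capping the mutual coherence at $\mu\in[3\Delta,1/3]$ multiplies the required number of antennas by $1/\mu$, up to a subpolynomial factor. It remains open to close the gap between $\log(1/\Delta)$ and $\Psi$ in (12), to find a deterministic construction, and to prove the trade-off with neither a margin nor a spectral norm assumption.

## Appendix A. Proof of Theorem 1

Put $\ell=\log_2(1/\Delta)$, and write $X\lessapprox Y$ for $X\le\exp(C\sqrt\ell\log\ell)\,Y$. The hypotheses imply $\nu\ge\sqrt\Delta$ and $\mu\ge\Delta$. Choose the integer $T$ with $\sqrt\ell\log\ell\le2^T<2\sqrt\ell\log\ell$, and set

$$M=2^{2^T},\qquad\kappa=20\log M,\qquad n=\lceil63\ell M/\Delta\rceil.$$

Let $k$ be the least integer with $\big(M^2/(4\kappa^T)\big)^k\ge12n/\nu$, and let $d=kT$. The side lengths $M_1\ge\dots\ge M_d$ consist of the numbers $2^{2^T},2^{2^{T-1}},\dots,4$, each repeated $k$ times. A subarray then has $P=\prod_iM_i=(M^2/4)^k$ elements. Summing the geometric series of exponents also gives

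$$
\prod_{i'>i}M_{i'}\ge(M_i/4)^k\qquad(1\le i\le d). \tag{A.1}
$$

For small $\Delta$ we have $4\kappa^T\le M$ and $12n/\nu\le2^{2\ell}$. Thus $k=O(\sqrt\ell/\log\ell)$ and $d=O(\sqrt\ell)$, so that $M,\ n\Delta,\ 8^k,\ \kappa^d\lessapprox1$. By the choice of $k$,

$$
\frac{n\kappa^d}{P}\le\frac{\nu}{12},\qquad n\le P\le M^{2k},\qquad P\le\frac{12M^2\kappa^dn}{\nu}\lessapprox\frac1{\nu\Delta}. \tag{A.2}
$$

Draw all coordinates of $b_1,\dots,b_d$ independently with density $(\Delta/3)\operatorname{sinc}^2(\Delta t/3)$. The Fourier transform of this density vanishes outside $(-\Delta/3,\Delta/3)$, so

$$
\mathrm E\,e(b_i\cdot\zeta)=0\quad\text{whenever }|\zeta|\ge\Delta/2. \tag{A.3}
$$

Let $h_i(t)=\min\{1,1/(M_i\|t\|)\}$. Since $|D_{M_i}(t)|\le\min\{1,1/(2M_i\|t\|)\}$, we have

$$
|D_{M_i}(t')|\le h_i(t)\quad\text{whenever }|t-t'|\le1/(2M_i). \tag{A.4}
$$

Finally, let $U$ consist of $n$ equally spaced unit vectors. For $p\in U$ define

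$$
Z_p=\{p-p':p'\in U,\ |p-p'|\ge\Delta/2\},\qquad
H(\xi)=\prod_{i=1}^dh_i(b_i\cdot\xi),\qquad
X_p=\sum_{\xi\in Z_p}H(\xi).
$$

The variable $X_p$ bounds the total aliasing of one subarray as seen from the direction $p$. The key estimate is a bound on its $k$th moment.

**Lemma 2.** *For $p\in U$ and $\xi\in Z_p$,*

$$
\mathrm EH(\xi)\le\frac{\nu}{12n},\qquad
\big(\mathrm EX_p^k\big)^{1/k}\le W:=1+d\,n\Delta\,8^k\kappa^d\lessapprox1.
$$

**Proof.** We first majorize $h_i$ by a trigonometric polynomial. The Fejér kernel $F_i=M_i|D_{M_i}|^2$ has mean one and is at least $4M_i/\pi^2$ on $|t|\le1/(2M_i)$. Also, $h_i(t')\ge h_i(t)/2$ when $|t-t'|\le1/M_i$. Therefore $g_i=5\,h_i*F_i$ satisfies $g_i\ge h_i$. Its frequencies have modulus less than $M_i$, and its mean is

$$5\int_0^1h_i=\frac{10}{M_i}\Big(1+\log\frac{M_i}2\Big)\le\frac\kappa{M_i}.$$

For $\xi\in Z_p$, (A.3) removes all nonconstant terms from $\mathrm Eg_i(b_i\cdot\xi)$. Hence $\mathrm EH(\xi)\le\kappa^d/P$, and (A.2) proves the first claim.

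Now fix $\xi_1,\dots,\xi_k\in Z_p$, with repetitions allowed. Call an index $t$ *$i$-free* if

$$
\Big|\sum_{s\le t}m_s\xi_s\Big|\ge\frac\Delta2\quad\text{for all integers }|m_s|<M_i\text{ with }m_t\ne0.
$$

Because the $M_i$ are nonincreasing, an $i$-free index is also $(i+1)$-free. Let $\lambda_t$ be the least $i$ for which $t$ is $i$-free, with $\lambda_t=d+1$ if there is none. Note that $\lambda_t$ depends only on $\xi_1,\dots,\xi_t$.

In the product $\prod_th_i(b_i\cdot\xi_t)$, replace $h_i$ by $g_i$ at the $i$-free indices and by $1$ elsewhere, and expand. Every nonconstant term is a multiple of $e(b_i\cdot\sum_tm_t\xi_t)$, where the last index with $m_t\ne0$ is $i$-free. By (A.3), its expectation is zero. Consequently,

$$\mathrm E\prod_th_i(b_i\cdot\xi_t)\le(\kappa/M_i)^{\#\{t:\,\lambda_t\le i\}}.$$

The generators are independent, so

$$
\mathrm E\prod_{t=1}^kH(\xi_t)\le\prod_{t=1}^k\Gamma_{\lambda_t},\qquad
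\Gamma_i=\prod_{i'\ge i}\frac\kappa{M_{i'}},\quad\Gamma_{d+1}=1. \tag{A.5}
$$

Fix $\xi_1,\dots,\xi_{t-1}$. At most $n$ choices of $\xi_t$ give $\lambda_t=1$. If $\lambda_t=i+1$ with $i\ge1$, then $t$ is not $i$-free, so $\xi_t$ lies in one of at most $(2M_i)^k$ discs of radius $\Delta/2$. Each such disc contains at most $n\Delta$ points of $Z_p$. By (A.1) and (A.2),

$$
\sum_{\xi_t\in Z_p}\Gamma_{\lambda_t}\le n\Gamma_1+n\Delta\sum_{i=1}^d(2M_i)^k\,\Gamma_{i+1}\le W.
$$

Summing (A.5) over $\xi_k$, then over $\xi_{k-1}$, and so on, gives $\mathrm EX_p^k\le W^k$. □

**Proof of Theorem 1.** Call a subarray *good* if

1. $|b_i|\le5\ell/\Delta$ for all $i$;
2. $X_p\le X_0:=4M^2W$ for all $p\in U$;
3. its $P$ elements are at least $1/2$ apart.

Each coordinate of a generator exceeds $3\ell/\Delta$ in modulus with probability at most $2/(\pi^2\ell)$. So the first property fails with probability $O(d/\ell)=o(1)$. By Lemma 2, Markov's inequality and (A.2), the second fails with probability at most $n(4M^2)^{-k}\le1/4$. For the third, there are at most $2^dP$ differences $\sum_im_ib_i$ with a nonzero coefficient vector, and each has density at most $\Delta^2$. It therefore fails with probability at most $2^dP\Delta^2\lessapprox\sqrt\Delta$. For small $\Delta$, a subarray is thus good with probability at least $1/2$.

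Draw $Q=\lceil3X_0\mu^{-1}\log_2n\rceil$ independent subarrays, each conditioned to be good. Conditioning at most doubles the expectation of a nonnegative variable. Hence the $q$th subarray satisfies

$$\mathrm EX_p^{(q)}\le\nu/6,\qquad \mathrm EH^{(q)}(\xi)\le\nu/(6n)\le\mu/6.$$

We use the Chernoff bound in the following form: if independent variables $Y_q$ lie in $[0,Y]$ and $t\ge6\sum_q\mathrm EY_q$, then $\Pr\{\sum_qY_q\ge t\}\le2^{-t/Y}$. It shows that each of the inequalities

$$
\frac1Q\sum_qX_p^{(q)}\le\nu,\qquad\frac1Q\sum_qH^{(q)}(\xi)\le\mu\qquad(p\in U,\ \xi\in Z_p) \tag{A.6}
$$

fails with probability at most $n^{-3}$. There are at most $n+n^2$ of them, so we can fix subarrays that satisfy them all.

It remains to pass to arbitrary angles. Let $|\phi-\phi'|\ge\Delta$, and round $u(\phi),u(\phi')$ to nearest points $p,p'\in U$. Then

$$|p-p'|\ge2\sin(\Delta/2)-2\pi/n\ge\Delta/2.$$

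Thus $p-p'\in Z_p$, and rounding is injective on every $\Delta$-separated set. Rounding changes $b_i^{(q)}\cdot(u(\phi)-u(\phi'))$ by at most $10\pi\ell/(n\Delta)\le1/(2M)$. By (8) and (A.4),

$$\mu(\phi,\phi')\le\frac1Q\sum_qH^{(q)}(p-p').$$

Now (A.6) gives $\mu_\Delta\le\mu$ and $\nu_\Delta\le\nu$. The number of elements is $L=QP\lessapprox1/(\mu\nu\Delta)$.

Each subarray has diameter at most $5dM\ell/\Delta\lessapprox1/\Delta$. Translate the subarrays into the cells of a $\lceil\sqrt Q\rceil\times\lceil\sqrt Q\rceil$ grid, leaving gaps of $1/2$. This gives the stated spacing and diameter. □

## Appendix B. Proof of Theorem 2

Inequality (11) rests on a planar form of Littlewood's $L^1$ inequality. The integer case is due to McGehee, Pigno and Smith [16] and to Konyagin [17]. For separated real frequencies on a line, including Nazarov's theorem, see [18]. We adapt the test function of [16] to points of the plane that need not be separated.

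**Lemma 3.** *Every planar array satisfies $LI\ge c\log L$.*

**Proof.** Round each $x_l$ to a nearest point $z_l\in\mathbb Z^2$, and let $S$ be the set of rounded points. Define

$$\chi(t_1,t_2)=\operatorname{sinc}^4(t_1/2)\operatorname{sinc}^4(t_2/2),\qquad F(z)=\sum_l\chi(z-x_l),\qquad f(\xi)=\sum_{z\in\mathbb Z^2}F(z)e(z\cdot\xi).$$

We have $\chi\ge0.4$ on $[-\frac12,\frac12]^2$. Its Fourier transform is bounded by $2$ and supported in $[-1,1]^2\subset\mathcal B$. With norms taken on $\mathbb R^2/\mathbb Z^2$, Poisson summation gives

$$
0.4\,L/|S|\le\max_zF(z)\le\|f\|_1\le2LI. \tag{B.1}
$$

This proves the lemma if $|S|\le\sqrt L$, so assume $|S|>\sqrt L$.

*Ordering the points.* For a uniformly random unit vector $v$ and distinct $z,z'\in S$, we have $\Pr\{|(z-z')\cdot v|\le1\}\le1/|z-z'|$. These probabilities sum to at most $C|S|^{3/2}$. We can therefore fix $v$ of irrational slope such that each strip $t\le z\cdot v\le t+1$ contains at most $k_0=\lceil C|S|^{3/4}\rceil$ points of $S$. For $z\in\mathbb Z^2$ let

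$$r(z)=k_0+\#\{z'\in S:z'\cdot v\le z\cdot v\}.$$

On $S$, this function takes the values $k_0+1,\dots,k_0+|S|$. The strip bound gives

$$
r(z')\le(2+|z-z'|)\,r(z)\qquad(z,z'\in\mathbb Z^2). \tag{B.2}
$$

*The test function.* For $i\ge0$ put $k_i=2^ik_0$ and

$$f_i(\xi)=\frac1{k_i}\sum_{z\in S,\ k_i<r(z)\le2k_i}e(z\cdot\xi).$$

Only finitely many $f_i$ are nonzero, and they satisfy $|f_i|\le1$ and $\|f_i\|_2\le k_i^{-1/2}$. Obtain $q_i$ from the Fourier series of $|f_i|$ by keeping the constant term, doubling the terms with $z\cdot v<0$, and deleting the rest. Then $\operatorname{Re}q_i=|f_i|$ and $\|q_i\|_2\le\sqrt2\|f_i\|_2$. For $0<\eta\le1$ set

$$\Theta=\sum_if_i\exp\Big(-\eta\sum_{i'>i}q_{i'}\Big).$$

Since $\eta|f_i|\le2(1-\exp(-\eta|f_i|))$, a telescoping sum shows that $|\Theta|\le2/\eta$.

The map $\zeta\mapsto\exp(-\zeta)$ is 1-Lipschitz on $\operatorname{Re}\zeta\ge0$. Approximating the $q_i$ by their Fejér means therefore shows that each exponential factor has its spectrum in $z\cdot v\le0$. So the $i$th term of $\Theta-\sum_if_i$ has Fourier coefficients only where $r(z)\le2k_i$. By Cauchy–Schwarz, these coefficients have modulus at most

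$$\eta\|f_i\|_2\sum_{i'>i}\|q_{i'}\|_2\le3.5\,\eta/k_i.$$

Summing over the $i$ with $2k_i\ge r(z)$, and using $\sum_i\hat f_i(z)\ge1_S(z)/r(z)$, we obtain

$$\operatorname{Re}\hat\Theta(z)\ge\frac{1_S(z)-14\eta}{r(z)}.$$

*Pairing with $f$.* The sums $\sum_z\chi(z-x_l)(2+|z-z_l|)$ are bounded by an absolute constant. By (B.2), a sufficiently small absolute constant $\eta$ gives

$$\sum_z\chi(z-x_l)\operatorname{Re}\hat\Theta(z)\ge\frac{0.4-C\eta}{r(z_l)}\ge\frac{0.2}{r(z_l)}.$$

Sum over $l$ and use Parseval's identity:

$$\frac2\eta\|f\|_1\ge0.2\sum_{i=1}^{|S|}\frac1{k_0+i}\ge c\log(1+|S|)\ge c\log L.$$

Together with (B.1), this proves the lemma. □

**Proof of Theorem 2.** On $\mathcal B_\Delta$ we have $|K|\le\mu_\Delta$. Lemma 1 thus gives

$$
\frac\pi L\le\pi\Delta^2+\int_{\mathcal B_\Delta}|K|^2\le\pi\Delta^2+\pi\mu_\Delta\nu_\Delta\Delta, \tag{B.3}
$$

which is (10). Lemmas 1(ii) and 3 give (11).

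For the last statement, take a $\Delta$-separated set $\{\phi_0,\phi_1,\dots\}$. Let $\mathbf A$ have the columns $\mathbf a(\phi_i)$ for $i\ge1$, and put $\mathbf G=\mathbf A^H\mathbf A/L$ and $\mathbf g=\mathbf A^H\mathbf a(\phi_0)/L$. The condition $\rho_\Delta\le1$ implies $|\mathbf g^H\mathbf s|\le\|\mathbf{Gs}\|_\infty$ for all $\mathbf s$. By duality, $\mathbf g=\mathbf{Gz}$ for some $\mathbf z$ with $\|\mathbf z\|_1\le1$. Hence

$$\sum_{i\ge1}\mu(\phi_0,\phi_i)^2=\mathbf z^H\mathbf G^2\mathbf z\le\gamma\,\mathbf z^H\mathbf g\le\gamma\mu_\Delta.$$

The proof of Lemma 1(ii), applied to $|K|^2$, now bounds the integral in (B.3) by $\pi\gamma\mu_\Delta\Delta$. □

## Appendix C. Proof of Theorem 3

For $\beta>0$, the event

$$
|\mathbf a(\phi)^H\mathbf w|<L\beta\quad\text{for all }\phi\in\Phi \tag{C.1}
$$

has probability at least $1-N\exp(-L\beta^2/\sigma^2)$. We work on this event and write $V(\phi)=\mathbf a(\phi)^H\mathbf r/L$. This correlation vanishes at every angle already selected.

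**(a)** Take $\beta=(1-2\nu_\Delta)s_{\min}/2$. Suppose that fewer than $\tau$ angles have been selected, all correctly. Then $\mathbf r-\mathbf w$ is a combination of the true steering vectors whose largest coefficient has modulus $s^*\ge s_{\min}$. At that source $|V|>(1-\nu_\Delta)s^*-\beta$, while off the support $|V|<\nu_\Delta s^*+\beta$. The first bound is at least the second, so OMP selects a new true source. Induction proves (14).

**(b)** Take $\beta=\varepsilon s_{\max}$, and put

$$\eta=4\varepsilon s_{\max}=\frac{s_{\min}^2}{25s_{\max}},\qquad G(\phi,\phi')=\frac{\mathbf a(\phi)^H\mathbf a(\phi')}{L}.$$

We show by induction that the selected angles can be labelled $\hat\theta_i$, for $i$ in a set $J$ of distinct sources, so that

$$
|\hat\theta_i-\theta_i|<\Delta,\qquad|s_i|\big(1-\mu(\hat\theta_i,\theta_i)\big)\le3\eta. \tag{C.2}
$$

Assume that this holds with $|J|<\tau$. Let $\hat s_i$ be the least squares coefficients, and let $\hat s_{\max}$ be their largest modulus, or zero if $J$ is empty.

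Given $\phi\in\Phi$, let $\theta_i$ be a nearest source. The other sources form a $\Delta$-separated set together with $\phi$, and so do their estimates. Therefore

$$
\big|V(\phi)-s_iG(\phi,\theta_i)+\hat s_iG(\phi,\hat\theta_i)\big|\le\varepsilon(2s_{\max}+\hat s_{\max}), \tag{C.3}
$$

where the term with $\hat s_i$ is absent if $i\notin J$. Taking $\phi=\hat\theta_i$ for $i\in J$ gives $\hat s_{\max}\le s_{\max}+\varepsilon(2s_{\max}+\hat s_{\max})$, so $\hat s_{\max}\le2s_{\max}$. The right side of (C.3) is thus at most $\eta$. In particular, $|\hat s_i-s_iG(\hat\theta_i,\theta_i)|\le\eta$ for $i\in J$.

If the nearest source has $i\in J$, then Cauchy–Schwarz and (C.2) give

$$
\begin{aligned}
|V(\phi)|&\le|s_i|\,\big|G(\phi,\theta_i)-G(\phi,\hat\theta_i)G(\hat\theta_i,\theta_i)\big|+2\eta\\
&\le|s_i|\sqrt{1-\mu(\hat\theta_i,\theta_i)^2}+2\eta\le\sqrt{6s_{\max}\eta}+2\eta<0.6\,s_{\min}.
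\end{aligned}
$$

For each $i\notin J$, the sweep contains an angle with $\mu(\phi,\theta_i)\ge1-\varepsilon>\mu_\Delta$. This angle lies within $\Delta$ of $\theta_i$, so (C.3) gives $|V(\phi)|\ge|s_i|-2\eta\ge0.92\,s_{\min}$.

The source nearest to the next selected angle $\phi$ therefore has an index $i\notin J$. By maximality,

$$|s_i|\,\mu(\phi,\theta_i)+\eta\ge|V(\phi)|\ge|s_i|-2\eta.$$

This is the second inequality of (C.2) for $\hat\theta_i=\phi$. It implies $\mu(\phi,\theta_i)\ge0.88>\mu_\Delta$, which gives the first. The induction is complete, and (C.1) yields (15). □
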